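# Polynomial-Time Approximations for Fair Clustering with Outliers: A Tight Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

In $(\alpha,\beta)$-fair clustering, each protected group must make up a prescribed fraction of every cluster. In clustering with outliers, up to $m$ points may be discarded. With either requirement alone, $k$-Median and $k$-Means have polynomial-time constant-factor approximations. For fairness, these allow an additive violation of $O(\Delta)$ points, where each point lies in at most $\Delta$ groups. For the two requirements together, the known approximations take time exponential in $m$.

We study the combined problem in polynomial time, with one budget $m$ for the total number of outliers. For any number of overlapping groups and any fairness bounds, we give an $O(1/\epsilon)$-approximation for $k$-Median and $k$-Means. It respects $k$ and $m$ exactly, and meets every proportion within $\pm\epsilon$, up to an additive $O(\Delta)$ points. We prove that this trade-off is optimal unless $\mathsf{P}=\mathsf{NP}$.

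Without the $\pm\epsilon$ slack, the answer depends on whether groups overlap. If each point lies in two groups, an $n^{1/2-\delta}$-approximation with constant additive violation is NP-hard. If the groups are disjoint, $k$-Median has a logarithmic approximation with additive violation $1$, even when hard capacities are imposed as a third constraint.

## 1 Introduction

Group fairness and robustness to noise are two common requirements in clustering. The first asks that each cluster represent the protected groups in given proportions [CKLV17]. The second lets the algorithm discard some of the points [CKMN01]. Dabas, Gupta and Inamdar [DGI23] asked whether such seemingly unrelated constraints can be handled together, and showed that this is possible in FPT time. We consider the polynomial-time version of their question.

> Fairness and outliers can each be handled in polynomial time. What does it cost to handle both?

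Throughout, $(P,d)$ is a metric space on $P=C\cup\mathcal F$, where $C$ is a set of $n$ clients and $\mathcal F$ is a set of facilities. The exponent $z$ is a fixed positive integer. The case $z=1$ is $k$-Median, and $z=2$ is $k$-Means.

> **$(\alpha,\beta)$-Fair $(k,z)$-Clustering with Outliers**
>
> **Input:** The metric, integers $k$ and $m$, possibly overlapping groups $C_1,\dots,C_\ell\subseteq C$, and bounds $0\le\beta_g\le\alpha_g\le1$.
>
> **Task:** Find $F\subseteq\mathcal F$ with $|F|\le k$, a set $I$ of at least $n-m$ clients, and an assignment $\sigma:I\to F$. Every cluster $Q=\sigma^{-1}(f)$ must satisfy $\beta_g|Q|\le|Q\cap C_g|\le\alpha_g|Q|$ for all $g$. Minimize $\sum_{c\in I}d(c,\sigma(c))^z$.

Let $\Delta$ be the largest number of groups containing one client. A solution is **$(\epsilon,\nu)$-fair** if every cluster $Q$ and group $g$ satisfy
$$(\beta_g-\epsilon)|Q|-\nu\;\le\;|Q\cap C_g|\;\le\;(\alpha_g+\epsilon)|Q|+\nu .$$
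The additive violation $\nu$ [BCFN19, BGK+19] and the proportional violation $\epsilon$ [EBSD21] are both established relaxations. We assume that an exactly fair solution exists, and compare costs with the best such solution, of cost $\mathsf{OPT}$. The bounds $k$ and $m$ are never relaxed.

The formulation in [DGI23] has a separate outlier budget for each group. For unbounded $\ell$, that version has no finite polynomial-time approximation ratio unless $\mathsf P=\mathsf{NP}$, even with vacuous fairness bounds. To see this, create a point for each set of a Set Cover instance, and place there one client of group $e$ for each element $e$ of the set. Serving a client of every group at cost zero is then the same as finding a cover of size $k$. We therefore use a single budget.

**Each constraint alone.** Without outliers, Bera et al. [BCFN19] give a $(0,4\Delta+3)$-fair constant-factor approximation; see also Bercea et al. [BGK+19]. Without fairness, constant factors are known for $k$-Median with outliers [Che08, KLS18, GMZ21] and for $k$-Means with outliers [KLS18].

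**Both constraints.** Dabas et al. [DGI23] and Jaiswal and Kumar [JK23] reduce constrained clustering with outliers to its outlier-free version. They guess the outliers within a small sample, which takes time exponential in $m$. For $k$-Center, Arutyunova et al. [AFH+26] combine outliers with exact ratios. Dabas, Khuller and Rivkin [DKR25] impose fairness on the outliers but not on the clusters. We know of no earlier polynomial-time approximation for the problem above.

### 1.1 Our Results and Techniques

**Theorem 1.** *For every $\epsilon\in(0,1]$, fair $k$-Median and fair $k$-Means with outliers have randomized polynomial-time algorithms that return an $(\epsilon,4\Delta+6)$-fair solution of expected cost $O(1/\epsilon)\cdot\mathsf{OPT}$. The hidden constant and the exponent of the running time are absolute.*

The algorithm is a deterministic reduction to clustering with outliers and no fairness constraints (Theorem 4). Its dependence on $\epsilon$ cannot be improved.

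**Theorem 2.** *There is a constant $c>0$ such that the following holds for every $z$, even in the uniform metric. Given an instance and a number $W>0$, it is NP-hard to distinguish the case $\mathsf{OPT}\le W$ from each of these cases:*

*(a) every $(\epsilon,n^{0.99})$-fair solution costs at least $cW/\epsilon$, where $\epsilon>0$ is any sufficiently small constant;*

*(b) every $(0,\nu)$-fair solution costs at least $n^{1/2-\delta}W$, where $\nu,\delta>0$ are any constants. Here the instances have $\Delta=2$.*

Part (b) shows that the guarantees of [BCFN19] and [KLS18] cannot be combined, even for two protected attributes (with many values each). With one attribute the situation is different, and we can also impose *capacities*: facility $f$ may serve at most $u_f$ clients.

**Theorem 3.** *Suppose that the groups partition $C$. Then fair $k$-Median with outliers and arbitrary capacities has a randomized polynomial-time algorithm that respects the capacities and returns a $(0,1)$-fair solution of expected cost $O(\log|P|)\cdot\mathsf{OPT}$.*

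| Groups | Objective | Violation | Ratio |
|---|---|---|---|
| Arbitrary | Median, means | $(\epsilon,4\Delta+6)$ | $\Theta(1/\epsilon)$ |
| $\Delta=2$ | Median, means | $(0,O(1))$ | $n^{1/2-\delta}$ is NP-hard |
| Partition, bounds in $\frac1D\mathbb Z$ | Median, means | $(0,10)$ | $O(D)$ |
| Partition, with capacities | Median | $(0,1)$ | $O(\log\lvert P\rvert)$ |

*Table 1: Our results. In every row, $k$, $m$ and $\ell$ are part of the input.*

**Fairlets and comparison to related work.** There are two standard approaches to fair clustering. One chooses the centers while ignoring fairness, and then reassigns the clients [BCFN19]. This fails with outliers, because the unconstrained solution may serve only regions that contain no fair cluster.

The other approach packs the clients into small fair sets, called *fairlets*, and then clusters the fairlets [CKLV17]. With outliers, it is unclear which clients to pack. The cheapest packing of $n-m$ clients may be too scattered for $k$ centers. A packing of all clients may tie each useful client to a distant one.

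**Our packing and analysis.** We pack *more* clients than we need, and let an algorithm for clustering with outliers choose among the packed bundles. The packing maximizes a reward of $\lambda$ per client minus the connection cost. It does not depend on $k$.

The analysis considers only the bundles that meet the unknown optimal inlier set. Exchanging these bundles for the optimal clusters cannot increase the objective. So when $\lambda$ is chosen to give them total mass about $n-m$, they are cheap, whatever the rest of the packing costs. We reach this mass by mixing the packings for two consecutive prices, as in Lagrangian methods for clustering [JV01, CKMN01].

A bundle may, however, meet the inliers in a tiny but indispensable part, and then it need not be near an optimal center. To handle this, we let bundles use *phantom* clients at a penalty of $\lambda/\epsilon$ each. This bounds the value of any single client. It causes both the violation $\epsilon$ and the factor $1/\epsilon$.

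**Disjoint groups and capacities.** Theorem 3 uses tree embeddings, as do earlier algorithms for capacitated clustering [ABM+19] and fair clustering [BIO+19, DMV22, Vak26] without outliers. The dynamic program of [DMV22] takes time $n^{O(\ell)}$. We show that, at a constant loss, it suffices to record the total load of a subtree instead of its load from each group. We also show that two disjoint groups together with outliers can simulate capacities (Proposition 3). The capacitated and fair problems of [DGI23] are therefore closely related.

## 2 Preliminaries

Write $N=n-m$, and assume $N\ge1$. All input numbers are rational. After scaling, distances are non-negative integers. Clients may be co-located. We use the inequality $(a+b)^z\le2^{z-1}(a^z+b^z)$ for $a,b\ge0$.

For $v\in\mathbb R_+^C$ and $X\subseteq C$, let $v(X)=\sum_{c\in X}v(c)$ and $|v|=v(C)$. Let $v|_X$ agree with $v$ on $X$ and be zero elsewhere. For $p\in\mathcal F$, let $\mathsf{cost}_p(v)=\sum_c v(c)\,d(c,p)^z$.

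A vector $v\in\mathbb R_+^C$ is *$\epsilon$-fair* if $(\beta_g-\epsilon)|v|\le v(C_g)\le(\alpha_g+\epsilon)|v|$ for all $g$. These vectors form a convex cone. Let $K$ be the cone of $0$-fair vectors.

A *fractional assignment* to $F$ is a family of non-negative vectors $(x_f)_{f\in F}$ with $\sum_fx_f(c)\le1$ for every client $c$. Its *mass* is $\sum_f|x_f|$, and its *cost* is $\sum_f\mathsf{cost}_f(x_f)$.

**Proposition 1 ([KLS18]).** *In general metrics, $k$-Median with outliers and $k$-Means with outliers have randomized polynomial-time approximations with ratios $7.1$ and $53.1$. They violate neither $k$ nor the outlier budget.*

The next lemma uses the rounding argument of Beck and Fiala [BF81]. A similar rounding appears in [BCFN19]. We also need the number of served clients to come out exactly right.

**Lemma 1.** *Let $\epsilon\ge0$, and let $x$ be a fractional assignment to $F$ of mass $N-\frac34$ in which every $x_f$ is $\epsilon$-fair. In polynomial time, we can find an $(\epsilon,4\Delta+6)$-fair assignment of $N$ clients to $F$ whose cost is at most four times that of $x$.*

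*Proof.* We first raise the mass to $N$. Let $r(c)=\sum_fx_f(c)$, and let $j$ be the number of clients with $r(c)\ge\frac14$. We claim that $\sum_c\min\{1,4r(c)\}\ge N$. This is clear if $j\ge N$. Otherwise the sum is at least
$$j+4\left(N-\tfrac34-j\right)=N+3(N-1-j)\ge N.$$
So we can scale each client's entries by a factor in $[1,4]$ to get a fractional assignment of mass exactly $N$. The cost grows by a factor of at most $4$, and the added mass is $\frac34$.

Next add variables $x_\bot(c)=1-\sum_fx_f(c)$ of cost zero. We move through $[0,1]$-valued solutions, and freeze each variable once it is integral. We preserve three kinds of sums:

1. the sum of each client's variables, which is $1$;
2. the sum $|x_\bot|$, which is $m$;
3. each sum $|x_f|$ or $x_f(C_g)$ with $f\in F$, while it has more than $2\Delta+2$ fractional variables.

Suppose that $U>0$ variables are fractional, and that $U'$ of them do not belong to $x_\bot$. A client with a fractional variable has at least two. Hence $U'>0$, and at most $U/2$ sums of the first kind contain fractional variables. Each variable lies in at most $\Delta+1$ sums of the third kind, so fewer than $U'/2$ of these are preserved. If the second sum contains a fractional variable, it contains at least two, and then $U'\le U-2$.

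In all cases there are fewer than $U$ equations on the $U$ fractional variables. We move along a nonzero direction in their kernel, with the sign that does not increase the cost, until another variable is integral.

At the end, exactly $N$ clients are assigned. Each $|x_f|$ and each $x_f(C_g)$ is within $2\Delta+3$ of its original value. The fairness inequalities follow when the coefficient $\alpha_g+\epsilon$ or $\beta_g-\epsilon$ lies in $[0,1]$, and they are trivial otherwise. ∎

## 3 The Algorithm

Fix a rational $\epsilon\in(0,1]$. For a *price* $\lambda>0$, consider the following linear program $\mathsf{LP}(\lambda)$. For each $p\in\mathcal F$ it has a vector $v_p\in\mathbb R_+^C$ of real clients and a vector $h_p\in\mathbb R_+^C$ of phantom clients.
$$
\begin{aligned}
\text{maximize}\quad&\sum_{p\in\mathcal F}\Big(\lambda|v_p|-\mathsf{cost}_p(v_p)-\frac\lambda\epsilon|h_p|\Big)\\
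\text{subject to}\quad&v_p+h_p\in K&&\forall p\in\mathcal F,\\
&\textstyle\sum_pv_p(c)\le1&&\forall c\in C.
\end{aligned}
$$
The term of the objective indexed by $p$ is the *profit* of $p$. A nonzero vector $v_p$ is a *bundle* at $p$. Its *radius* is a fixed rational number $\rho_p\ge0$ with
$$\mathsf{cost}_p(v_p)\le\rho_p^z\,|v_p|\le2\,\mathsf{cost}_p(v_p).$$
Scaling a bundle does not change its radius.

**Claim 1.** *In an optimal solution, every bundle is $\epsilon$-fair and satisfies $\mathsf{cost}_p(v_p)\le\lambda|v_p|$. If $\lambda=\epsilon/4$, then every bundle has cost zero.*

*Proof.* Every profit is non-negative, since we may set $v_p=h_p=0$. This gives the cost bound and also $|h_p|\le\epsilon|v_p|$. As $v_p+h_p\in K$, we obtain
$$(\beta_g-\epsilon)|v_p|\le\beta_g|v_p+h_p|-|h_p|\le v_p(C_g)\le\alpha_g|v_p+h_p|\le(\alpha_g+\epsilon)|v_p|.$$
Moving mass of a client $c$ from $v_p$ to $h_p$ preserves feasibility. It changes the objective at rate $d(c,p)^z-\lambda(1+1/\epsilon)$. For $\lambda=\epsilon/4$, this rate is positive whenever $d(c,p)\ge1$. ∎

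Let $B=8|\mathcal F|$ and $\lambda_i=2^i\epsilon/4$. Let $L\ge1$ be the least index with $\lambda_L\ge4n\,d_{\max}^z$, where $d_{\max}$ is the diameter of $P$. We build a list of instances without fairness constraints.

1. For $i=0,\dots,L$, compute an optimal solution of $\mathsf{LP}(\lambda_i)$.
2. For $i=1,\dots,L$ and $\theta\in\{0,\frac1{4n},\frac2{4n},\dots,1\}$, form a packing $\mathcal B_{i,\theta}$. It consists of the bundles for $\lambda_{i-1}$ scaled by $1-\theta$, and the bundles for $\lambda_i$ scaled by $\theta$. It has at most $2|\mathcal F|$ bundles and uses each client to extent at most $1$.
3. Turn $\mathcal B_{i,\theta}$ into an instance $J_{i,\theta}$ of $(k,z)$-clustering with outliers on the facility set $\mathcal F$. For each scaled bundle $v$ at $p$ with radius $\rho$, attach a new point to $p$ by an edge of length $\rho$, and place $\lfloor B|v|\rfloor$ clients on it. These are the only clients of $J_{i,\theta}$, and $B(N-\frac34)$ of them must be served. Discard the instance if it has too few clients.

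For an instance $J$ in the list and $F\subseteq\mathcal F$, let $\mathsf{val}(J,F)$ be $1/B$ times the least cost of serving $B(N-\frac34)$ clients of $J$ from $F$.

The main step is to show that the list preserves every fair solution. We defer the proof to Sections 4 and 5.

**Lemma 2.** *Suppose that at least $N$ clients can be assigned to $F\subseteq\mathcal F$, exactly fairly, at cost $W$. Then some instance $J$ in the list has $\mathsf{val}(J,F)\le7\cdot4^z\,W/\epsilon$.*

The other direction is simpler.

**Lemma 3.** *Given $J$ in the list and $F\subseteq\mathcal F$, we can find in polynomial time an $(\epsilon,4\Delta+6)$-fair assignment of $N$ clients to $F$ of cost at most $4\,\mathsf{val}(J,F)$.*

*Proof.* Take a solution attaining $\mathsf{val}(J,F)$. Suppose that it serves $j>0$ clients of a bundle $v$ at $p$ with radius $\rho$. Let $f\in F$ be closest to $p$, and assign the vector $\frac jB\cdot\frac v{|v|}\le v$ to $f$. By Minkowski's inequality,
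$$\mathsf{cost}_f(v/|v|)\le(\rho+d(p,f))^z .$$
Doing this for all bundles gives a fractional assignment of mass $N-\frac34$ and cost at most $\mathsf{val}(J,F)$. By Claim 1, each facility receives a sum of $\epsilon$-fair vectors. Now apply Lemma 1. ∎

**Theorem 4.** *Given a $\gamma$-approximation for $(k,z)$-clustering with outliers, we can compute an $(\epsilon,4\Delta+6)$-fair solution of cost at most $28\cdot4^z\gamma\cdot\mathsf{OPT}/\epsilon$. This takes polynomial time and polynomially many calls to the given algorithm.*

*Proof.* The number $L$ is polynomial in the input length. The list has $O(nL)$ instances, each with at most $Bn$ clients. Run the given algorithm on each instance, apply Lemma 3, and return the cheapest result. The cost bound follows from Lemma 2, applied to an optimal solution. ∎

Theorem 4 and Proposition 1 together give Theorem 1.

## 4 Single Price Case

Fix $F$ and $W$ as in Lemma 2, and let $I$ be the set of assigned clients. Fix also a price $\lambda$ and an optimal solution $(v,h)$ of $\mathsf{LP}(\lambda)$. All sums in this section range over the bundles.

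For the analysis, we *select* the fraction
$$s_p=\min\left\{1,\ \frac4\epsilon\cdot\frac{v_p(I)}{|v_p|}\right\}$$
of the bundle at $p$. The bundle is *heavy* if $s_p=1$, and *light* otherwise. Define
$$M=\sum_ps_p|v_p|,\qquad E=\sum_p\Big(s_p\,\mathsf{cost}_p(v_p)+\mathsf{cost}_p(v_p|_I)\Big).$$
Thus $M$ is the selected mass. The next lemma says that $E$ can be large only if $M$ exceeds $N$.

**Lemma 4.** $0\le E\le2W+2\lambda(M-N)$.

*Proof.* We modify the LP solution in three steps.

1. For each heavy bundle, set $v_p=h_p=0$.
2. For each light bundle, move $v_p|_I$ from $v_p$ to $h_p$. The sum $v_p+h_p$ is unchanged.
3. For each $f\in F$, add to $v_f$ the indicator vector of its cluster in the given assignment.

After the first two steps, no real client of $I$ is in use. The vectors added in the third step lie in the cone $K$. So the new solution is feasible.

The third step gains at least $\lambda N-W$. By optimality, this is at most the loss in the first two steps:
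$$\lambda N-W\le\sum_{p\text{ heavy}}\big(\lambda|v_p|-\mathsf{cost}_p(v_p)\big)+\sum_{p\text{ light}}\Big(\lambda\big(1+\tfrac1\epsilon\big)v_p(I)-\mathsf{cost}_p(v_p|_I)\Big).\tag{1}$$
We claim that the term for $p$ on the right of (1) is at most
$$\lambda s_p|v_p|-\tfrac12\big(s_p\,\mathsf{cost}_p(v_p)+\mathsf{cost}_p(v_p|_I)\big).$$
For a heavy bundle, this holds because $\mathsf{cost}_p(v_p|_I)\le\mathsf{cost}_p(v_p)$. For a light bundle, the definition of $s_p$ and Claim 1 give
$$\lambda\big(1+\tfrac1\epsilon\big)v_p(I)\le\tfrac{2\lambda}\epsilon v_p(I)=\tfrac12\lambda s_p|v_p|\le\lambda s_p|v_p|-\tfrac12s_p\,\mathsf{cost}_p(v_p).$$
Summing over $p$ yields $\lambda N-W\le\lambda M-E/2$. ∎

Next we bound the cost of serving the selected mass from $F$.

**Lemma 5.** $\displaystyle\sum_ps_p|v_p|\,\big(\rho_p+d(p,F)\big)^z\le\frac{4^z}\epsilon(E+W)$.

*Proof.* By the choice of the radius, $s_p|v_p|\rho_p^z\le2s_p\,\mathsf{cost}_p(v_p)$. We also have $s_p|v_p|\le\frac4\epsilon v_p(I)$, and $d(p,F)\le d(p,c)+d(c,F)$ for every $c$. Therefore
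$$s_p|v_p|\,d(p,F)^z\le\frac4\epsilon\,2^{z-1}\Big(\mathsf{cost}_p(v_p|_I)+\sum_{c\in I}v_p(c)\,d(c,F)^z\Big).$$
Each client is used to extent at most $1$, so $\sum_p\sum_{c\in I}v_p(c)\,d(c,F)^z\le W$. Add the two bounds, multiply by $2^{z-1}$, and sum over $p$. ∎

## 5 Analysis of Multiple Prices

*Proof of Lemma 2.* Let $M_i$ and $E_i$ be the quantities of Section 4 for the price $\lambda_i$. Lemma 4 implies
$$\lambda_i(N-M_i)\le W.\tag{2}$$
Since $\lambda_L\ge4W$, we have $M_L\ge N-\frac14$. Let $i$ be the first index with $M_i\ge N-\frac14$.

In a mixed packing, we select the same fraction of each bundle as before. The quantities $M$ and $E$ then mix linearly, and Lemma 5 continues to hold. We claim that some packing in the list has
$$M\ge N-\tfrac12\qquad\text{and}\qquad E\le6W.\tag{3}$$

If $i=0$, take $\mathcal B_{1,0}$. It has $E=0$ by Claim 1.

Otherwise, choose $\theta^*\in(0,1]$ with $(1-\theta^*)M_{i-1}+\theta^*M_i=N-\frac14$. Round $\theta^*$ down to a multiple $\theta$ of $\frac1{4n}$, and take $\mathcal B_{i,\theta}$. Since $M_i-M_{i-1}\le n$, its selected mass is at least $N-\frac12$.

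As $M_{i-1}<N$, Lemma 4 gives
$$E_{i-1}\le2W,\qquad E_i\le2W+2\lambda_i(M_i-M_{i-1}).$$
Moreover, $\theta(M_i-M_{i-1})\le N-M_{i-1}$ and $\lambda_i=2\lambda_{i-1}$. Using (2), we obtain
$$(1-\theta)E_{i-1}+\theta E_i\le2W+4\lambda_{i-1}(N-M_{i-1})\le6W.$$
This proves (3).

Let $J$ be the instance built from this packing. For each bundle $v$ with selected fraction $s$, serve $\lfloor Bs|v|\rfloor$ of its clients. The number of served clients is at least
$$B\left(N-\tfrac12\right)-2|\mathcal F|=B\left(N-\tfrac34\right).$$
In particular, $J$ was not discarded. Lemma 5 and (3) give $\mathsf{val}(J,F)\le7\cdot4^zW/\epsilon$. ∎

## 6 Lower Bounds

Both parts of Theorem 2 start from the following result on 3-Dimensional Matching.

**Proposition 2 ([Pet94]).** *There is a constant $\delta_0\in(0,1)$ for which the following is NP-hard. Given a family $\mathcal A$ of triples on $3k$ elements, distinguish the case that $\mathcal A$ has $k$ disjoint triples (YES) from the case that it has at most $(1-\delta_0)k$ disjoint triples (NO).*

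We may assume $|\mathcal A|\ge k$. In a NO instance, any family of at most $k$ triples covers at most $(3-\delta_0)k$ elements. Indeed, a maximal disjoint subfamily has at most $(1-\delta_0)k$ members, and every other triple adds at most two new elements.

The two reductions share a layout. There is a facility for each $A\in\mathcal A$, and one more point, the *depot*. Distinct points are at distance $1$, so the value of $z$ is irrelevant. The clients located at $A$ are its *residents*. The depot holds $\tau$ *tokens* for each element $e$.

Consider a solution with open set $F$ that serves $N'\ge N$ clients. For $A\in F$, let $Q_A$ be its cluster. Let $b_A$ be the number of residents of $A$ in $Q_A$, and let $t_{A,e}$ be the number of tokens of $e$ in $Q_A$. The cost of the solution is $N'-\sum_{A\in F}b_A$. In a NO instance,
$$\sum_{A\in F}\sum_{e\in A}t_{A,e}\le(3-\delta_0)k\tau.\tag{4}$$

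### 6.1 Proof of Theorem 2, part (a)

Let $\epsilon\le\delta_0/18$ and $q=\lfloor\delta_0/(9\epsilon)\rfloor\ge2$. Let $\tau$ be a multiple of $q$, and give each triple $R=(q-1)\tau$ residents. Label the residents of each triple, and the tokens of each element, evenly with $1,\dots,q$.

For each element $e$ and label $j$, create a group $G_{e,j}$ with $\beta=1/q$ and $\alpha=1$. It contains:

- all tokens of $e$;
- no resident of a triple containing $e$;
- among all other clients, exactly those with label $j$.

Set $N=k(R+3\tau)$ and $\nu=n^{0.99}$. Since $n\le(q|\mathcal A|+3k)\tau$, a polynomially large $\tau$ ensures $q\nu\le\delta_0R/9$. It also ensures $\nu\ge4\Delta+6$, so the lower bound applies to the guarantee of Theorem 1.

*YES case.* Open $k$ disjoint triples. Give each its residents and the tokens of its three elements. Each cluster has size $(q+2)\tau$. If $e\notin A$, then exactly a $1/q$ fraction of $Q_A$ lies in $G_{e,j}$. If $e\in A$, then $Q_A$ has $\tau+2\tau/q$ members of $G_{e,j}$, which is again a $1/q$ fraction. So the solution is fair, and its cost is $W=3k\tau$.

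*NO case.* Consider an $(\epsilon,\nu)$-fair solution, and fix $A\in F$ and $e\in A$. Sum the lower bounds for $G_{e,1},\dots,G_{e,q}$. A token of $e$ is counted $q$ times, a resident of $A$ is not counted, and every other client is counted at most once. Hence
$$(1-q\epsilon)|Q_A|-q\nu\le|Q_A|-b_A+(q-1)t_{A,e}.$$
Average this over $e\in A$, sum over $A\in F$, and apply (4):
$$\sum_{A\in F}b_A\le(1-\delta_0/3)kR+q\epsilon N'+kq\nu .$$
Since $N'\ge kR$ and $q\epsilon\le\delta_0/9$, the cost is at least
$$(\delta_0/3-q\epsilon)kR-kq\nu\ \ge\ \frac{\delta_0kR}9\ =\ \frac{\delta_0(q-1)}{27}\,W\ =\ \Omega(W/\epsilon).\qquad∎$$

### 6.2 Proof of Theorem 2, part (b)

We may assume that $\nu$ is a positive integer. Let $q\ge2$ be an integer to be chosen later, and let $\tau=\lceil12q\nu/\delta_0\rceil$.

For each element $e$, take a cycle $Z_e$ of length $2q$. The vertices of these cycles are the groups, each with $\alpha=\beta=1/(3kq)$. Each client is associated with an edge and belongs to the two groups at its ends. Thus $\Delta=2$, and the two sides of the bipartition act as two attributes.

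Call the edges of $Z_e$ alternately *odd* and *even*, and declare one odd edge *special*. The tokens of $e$ are associated with the special edge of $Z_e$. A triple $A$ has:

- $\tau$ residents for each even edge of $Z_e$, if $e\notin A$;
- $\tau$ residents for each non-special odd edge of $Z_e$, if $e\in A$.

Set $N=3k^2q\tau$.

*YES case.* Form the clusters as in part (a). Each has $3kq\tau$ clients and exactly $\tau$ members of every group. So the solution is fair, and its cost is $W=3k\tau$.

*NO case.* Consider a cluster $Q_A$ of a $(0,\nu)$-fair solution. For any two adjacent edges, their numbers of clients in $Q_A$ sum to $|Q_A|/(3kq)$, up to an error of $\nu$. So the counts of consecutive odd edges differ by at most $2\nu$. It follows that every odd edge of $Z_e$ has at most $t_{A,e}+2q\nu$ clients in $Q_A$. Therefore
$$b_A\le(3k-3)q\tau+q\sum_{e\in A}(t_{A,e}+2q\nu).$$
Summing over $A\in F$ and using (4), we get
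$$\sum_{A\in F}b_A\le N-\delta_0kq\tau+6kq^2\nu\le N-\tfrac12\delta_0kq\tau .$$
The cost is thus at least $\delta_0qW/6$. Finally, $n=O(|\mathcal A|kq^2)$. Taking $q$ to be a sufficiently large power of $|\mathcal A|k$ gives $\delta_0q/6\ge n^{1/2-\delta}$. ∎

## 7 Extensions to Disjoint Groups and Capacities

In this section the groups partition $C$. Let
$$\Pi=\Big\{\pi\in\mathbb R^\ell:\ \beta\le\pi\le\alpha,\ \textstyle\sum_g\pi_g=1\Big\}$$
be the polytope of allowed *profiles*.

### 7.1 Removing the Proportional Violation

**Theorem 5.** *Suppose that the groups partition $C$, and that all $\alpha_g,\beta_g$ are multiples of $1/D$ for a positive integer $D$. Then the algorithm of Theorem 1 with $\epsilon=1/D$ returns a $(0,10)$-fair solution of expected cost $O(D)\cdot\mathsf{OPT}$.*

*Proof.* It suffices to show that optimal LP solutions have $h_p=0$ for all $p$. All bundles are then $0$-fair, and the proof of Lemma 3 can apply Lemma 1 with no proportional violation and $\Delta=1$.

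Suppose that $h_p\ne0$, and let $y=v_p+h_p$. The profile of $y$ is a convex combination of vertices of $\Pi$. At a vertex, all coordinates but at most one equal a bound, so all coordinates are multiples of $1/D$. Choose a vertex according to this combination. Then choose one client from each group in its support, with probability proportional to $y$. This expresses $y$ as a positive combination of vectors $y_j\in K$ with $|y_j|=1$, whose nonzero entries are at least $1/D$.

Now mark each client $c$ in the support of $y$ independently with probability $h_p(c)/y(c)$. Taking expectations expresses $(v_p,h_p)$ as a positive combination of pairs
$$(\text{unmarked part of }y_j,\ \text{marked part of }y_j).$$
Some pair has a nonzero marked part. Its phantom mass is at least $1/D=\epsilon$ and its real mass is less than $1$, so its profit is negative. Removing this pair preserves feasibility and increases the objective, a contradiction. ∎

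### 7.2 Capacitated Fair $k$-Median with Outliers

We now prove Theorem 3. By [FRT04], we can sample in polynomial time a rooted tree with the following properties. Each client and each facility is a separate leaf. Each node $w$ has a label $D_w\ge0$, which is zero at the leaves and at most half the label of its parent $\mathrm{par}(w)$. If $d_T(p,p')$ denotes the label of the least common ancestor of $p$ and $p'$, then
$$d(p,p')\le d_T(p,p'),\qquad\mathbb E[d_T(p,p')]\le O(\log|P|)\,d(p,p').$$

Let $n_{w,g}$ be the number of clients of group $g$ below $w$. For a demand vector $Y\in\mathbb R_+^\ell$ and a number $s\ge0$, define
$$\mathrm{short}_w(Y)=\sum_g(Y_g-n_{w,g})^+,\qquad\mathrm{def}_w(s)=\min_{\pi\in\Pi}\mathrm{short}_w(s\pi).$$
The second quantity can be computed by linear programming.

A *load vector* $a$ consists of integers $0\le a_f\le u_f$, at most $k$ of them nonzero. Write $a(w)$ for the total load below $w$. We call $a$ *valid* if the root $r$ satisfies $N\le a(r)\le n$ and $\mathrm{def}_r(a(r))=0$. Define
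$$\Phi(a)=\sum_{w\ne r}D_{\mathrm{par}(w)}\,\mathrm{def}_w(a(w)).$$

**Claim 2.** *The loads of an exactly fair solution form a valid vector $a$, and $\Phi(a)$ is at most twice the cost of that solution under $d_T$.*

*Proof.* The union of the clusters with centers below $w$ is fair. So at least $\mathrm{def}_w(a(w))$ of its clients lie outside the subtree of $w$. At the root, this gives validity. Suppose that a client $c$ is assigned to $f$. The nodes above $f$ but not above $c$, including $f$ itself, form a path. The labels of their parents sum to at most $2d_T(c,f)$. ∎

The function $\Phi$ lets each node choose its own best profile. The next two lemmas show that these choices can be reconciled at a constant loss.

**Lemma 6.** *Give each facility $f$ below $w$ with $a_f>0$ a profile $\pi^f\in\Pi$, and let $Y=\sum_fa_f\pi^f$. There are profiles $\hat\pi^f\in\Pi$ such that $\hat Y=\sum_fa_f\hat\pi^f$ satisfies*
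$$\mathrm{short}_w(\hat Y)=\mathrm{def}_w(a(w)),\qquad\sum_fa_f\|\hat\pi^f-\pi^f\|_1\le4\,\mathrm{short}_w(Y).$$

*Proof.* Consider all families $\hat\pi$ of profiles with
$$\sum_fa_f\|\hat\pi^f-\pi^f\|_1\le4\big(\mathrm{short}_w(Y)-\mathrm{short}_w(\hat Y)\big).$$
They form a nonempty compact set. Choose one that minimizes $\mathrm{short}_w(\hat Y)$, and suppose that some $Z\in a(w)\Pi$ has a smaller shortage.

Then some group $g$ has $\hat Y_g>\max\{n_{w,g},Z_g\}$. On $a(w)\Pi$, the shortage of a vector $X$ equals $a(w)-\sum_j\min\{X_j,n_{w,j}\}$. Hence some group $g'$ has $\hat Y_{g'}<\min\{n_{w,g'},Z_{g'}\}$. Comparing with $Z$, we find facilities $f,f'$ with $\hat\pi^f_g>\beta_g$ and $\hat\pi^{f'}_{g'}<\alpha_{g'}$. Let $\eta>0$ be sufficiently small.

- If $\hat\pi^f_{g'}<\alpha_{g'}$, shift $\eta$ units of the demand of $f$ from $g$ to $g'$.
- Otherwise $\hat\pi^f_{g'}>\hat\pi^{f'}_{g'}$. Both profiles sum to $1$, so some group $j$ has $\hat\pi^f_j<\hat\pi^{f'}_j$. Shift $\eta$ units of the demand of $f$ from $g$ to $j$, doing nothing if $j=g$. Also shift $\eta$ units of the demand of $f'$ from $j$ to $g'$.

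In both cases the profiles stay in $\Pi$, the weighted change grows by at most $4\eta$, and the shortage falls by $\eta$. This contradicts the choice of $\hat\pi$. ∎

**Lemma 7.** *For every valid $a$, there is a fractional assignment $x$ of cost at most $3\Phi(a)$ with $x_f\in K$ and $|x_f|=a_f$ for all $f$.*

*Proof.* We work upward from the leaves. At a node $w$, we maintain profiles $\pi^f\in\Pi$ for the open facilities below $w$, and a fractional assignment of clients below $w$ to them. Facility $f$ receives at most its *demand* $a_f\pi^f_g$ from group $g$. The total unmet demand is $\mathrm{def}_w(a(w))$. At a leaf, any profile and the empty assignment satisfy these conditions.

At an internal node $w$, take the union of the solutions of its children. The unmet demand is
$$U=\sum_{w'\text{ child of }w}\mathrm{def}_{w'}(a(w')),$$
and the combined demand vector $Y$ has $\mathrm{short}_w(Y)\le U$.

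Apply Lemma 6, and remove any assigned mass that exceeds the new demands. The total demand is unchanged, so the decreases account for half of the $\ell_1$ change. At most $2U$ mass is therefore removed, and the unmet demand is now at most $3U$.

Next, assign unused client mass below $w$ to unmet demand of the same group, for as long as possible. This costs at most $3UD_w$. The remaining unmet demand is $\mathrm{short}_w(\hat Y)=\mathrm{def}_w(a(w))$, as required.

At the root all demand is met. Summing the costs over all nodes gives at most $3\Phi(a)$. ∎

*Proof of Theorem 3.* Sample the tree, and find a valid $a$ that minimizes $\Phi$ by dynamic programming. The state at a node consists of the total load and the number of open facilities below it. There are $O(nk)$ states per node, and children are merged one at a time.

Compute a cheapest fractional assignment with $x_f\in K$ and $|x_f|=a_f$ by linear programming. By Claim 2 and Lemma 7, its expected cost is $O(\log|P|)\cdot\mathsf{OPT}$.

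View $x$ as a flow from the clients, through nodes $(f,g)$, to the facilities. Let each client send at most one unit, and let $f$ receive exactly $a_f$. Bound the arc from $(f,g)$ to $f$ between $\lfloor x_f(C_g)\rfloor$ and $\lceil x_f(C_g)\rceil$. A minimum-cost integral flow is no more expensive than $x$. It keeps all loads and changes each group count by less than $1$, so it is the required solution. ∎

### 7.3 Fairness and Outliers Simulate Capacities

Can the factor in Theorem 3 be made constant when there are no capacities? The next proposition shows that dropping the capacities does not avoid Capacitated $k$-Median, whose constant-factor approximability is described as open in [DL26].

**Proposition 3.** *Let $\gamma,\nu$ be positive integer constants. Suppose that uncapacitated fair $k$-Median with outliers, on two disjoint groups, has a polynomial-time $(0,\nu)$-fair $\gamma$-approximation. Then Capacitated $k$-Median with Outliers has a polynomial-time $4\gamma$-approximation on instances with polynomially bounded integer distances and facilities at distinct points.*

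*Proof.* Take a capacitated instance with $n$ clients, of which $N$ must be served, and with optimum $W$. We may assume $u_f\le n$ and $d_{\max}\ge1$. Set $H=6k\nu$ and $t=4\gamma nd_{\max}$.

Replace each client by $H$ red clients, and put $tHu_f$ blue clients at each facility $f$. Require a red fraction of exactly $1/(t+1)$, and require $(t+1)HN$ clients to be served. Adding local blue clients to the optimal capacitated solution gives a fair solution of cost $HW$. So the assumed algorithm returns a solution of cost at most $\gamma HW\le tH/4$.

Let $r_f$ and $b_f$ be the numbers of red and blue clients assigned to $f$. The fairness guarantee gives
$$\sum_fr_f\ge HN-k\nu,\qquad r_f\le b_f/t+2\nu .$$
At most $tH/4$ blue clients are served away from their own location. Hence $\sum_f(r_f-Hu_f)^+\le H/4+2k\nu$.

Discard this overflow, and divide the red assignment by $H$. The result is a fractional assignment to at most $k$ facilities. It respects the capacities, has mass at least $N-\frac34$, and costs at most $\gamma W$.

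For these facilities, let $\phi(s)$ be the least cost of a capacity-respecting assignment of mass $s$. By flow integrality, mass $N$ is feasible and $\phi$ is linear on $[N-1,N]$. Since $\phi$ is non-negative and non-decreasing, $\phi(N)\le4\phi(N-\frac34)\le4\gamma W$. An integral minimum-cost flow attains $\phi(N)$. ∎

## 8 Conclusion

For arbitrary groups and a single outlier budget, combining fairness with outliers in polynomial time costs a factor of $\Theta(1/\epsilon)$, when proportions may be off by $\epsilon$ and counts by $O(\Delta)$. With constant additive violation alone, $k$-Median has a logarithmic approximation for one protected attribute, and is hard to approximate within a polynomial factor for two.

Several questions remain. For disjoint groups and arbitrary bounds, can the factor in Theorem 3 be made constant, and does a similar bound hold for $k$-Means? The proof of Theorem 2(a) uses clients that belong to many groups. Is a ratio of $o(1/\epsilon)$ possible when $\Delta$ is constant?
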